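\documentclass[10pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Phibar}{\bar\Phi}
\newcommand{\Plin}{P_{\mathrm{lin}}}
\newcommand{\PB}{P_{\mathrm{Bayes}}}

\title{Fixed-Lag Detection of Hidden Regimes by Moving Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A moving average identifies a hidden regime more reliably if the decision may wait for \(L\) further observations. We ask how the weights should then be chosen, and how much the best weights lose against the Bayes smoother with the same lag. For two symmetric regimes in Gaussian noise, with \(\kappa\to0\) switches per resolution time, we determine both errors asymptotically at every lag. The optimal weights follow a square-root law, and the loss is not monotone in the lag. Write \(\ell=\log(1/\kappa)\). At lag zero the ratio of the errors is \(1+(0.99\ldots+o(1))\,\ell^{-1/2}\), which answers a question of Pambukyan and Nersisyan. At infinite lag the best moving average has error of order \(\kappa\), and the ratio tends to a constant larger than one, about \(1.23\) for weak signals. In between, just past a critical lag of \(2\ell\) resolution times, the ratio is unbounded. Its maximum has order \(\sqrt{\ell/\log\ell}\), and we find the constant and the location. A majority vote of three moving averages removes this peak. For more regimes, the square-root law gives the best weighted nearest-mean decoder at every lag. If some switch skips a regime, its error stays of order \(\kappa\ell\) however long it waits.
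\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The state of a regime-switching process does not always have to be reported at once. Recessions are dated months after they begin, and the states of a tracked molecule are labelled after the recording ends. A decoder with lag \(L\) estimates the regime at time \(t\) from the observations up to time \(t+L\). The best such decoder is the Bayes fixed-lag smoother, and the simplest compares a weighted average with a threshold. Both improve as \(L\) grows. It is less clear whether they improve at the same pace.

Near a switch a decoder has two tasks. It must notice that a switch has occurred, and it must decide on which side of \(t\) the switch lies. At lag zero only the first task exists, and at infinite lag only the second is hard. The Bayes smoother can use the same observations for both. A moving average has one noise budget, the sum of its squared weights, and must divide it between them. At a lag just long enough for detection, detection takes almost the whole budget and little is left for locating the switch. We show that this conflict costs an unbounded factor, and we compute the best division of the budget at every lag.

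The question comes from the work of Pambukyan and Nersisyan \cite{PN} on window decoders. They show that trailing weights made of two blocks match the Bayes filter to first order, with a relative excess of order at most \((\log(1/\kappa))^{-1/4}\), and they leave open whether this rate can be improved. For a centred uniform window they obtain an error bound of order \(\kappa\sqrt{\log(1/\kappa)}\). We find the optimum in both of these cases and at every other lag.

\subsection{Main results}

Let \(\bar s\) be the switch rate and \(\delta=\Delta/\sigma\) the separation of the means in units of the noise. As in \cite{PN}, time is measured in resolution times \(1/\delta^2\). Thus \(\kappa=\bar s/\delta^2\) is the switch rate and \(u=\delta^2L\) is the lag. Put \(\ell=\log(1/\kappa)\) and \(z=\sqrt{2\ell}\).

\emph{Two regimes} (Section~\ref{sec:two}). The least error \(\Plin(L)\) of a linear decoder, over all real weights and thresholds, is described by \(\kappa\Psi(z,u)\), where
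\begin{equation}\label{eq:Psi}
\Psi(z,u):=\max_{0\le\beta\le1}\biggl\{\Bigl(\int_{-z}^{\infty}\sqrt{\min\{\Phi(y)+\beta^2,\ \Phibar(y)\}}\,dy\Bigr)^2-\beta^2u\biggr\}.
\end{equation}
Here \(\Phi\) is the standard normal distribution function and \(\Phibar=1-\Phi\). Uniformly in \(L\), our upper and lower bounds differ by \(3+o(1)\) erroneous steps per switch and a shift of \(z^2\) by \(8\log\ell\) (Theorem~\ref{thm:linear}).

\emph{Comparison with the Bayes smoother} (Section~\ref{sec:bayes}). We also find the Bayes error \(\PB(L)\) uniformly in \(L\) (Theorem~\ref{thm:bayes}). Table~\ref{tab:lags} compares the two. Their ratio tends to one at lag zero and to a finite constant at infinite lag, but
\[
\sup_L\frac{\Plin(L)}{\PB(L)}=\frac{\gamma_0^2}{b_\delta}\sqrt{\frac{\ell}{2\log\ell}}\,(1+o(1))
\]
with explicit constants \(\gamma_0\) and \(b_\delta\) (Corollary~\ref{cor:ratio}). A vote of three linear decoders is within a bounded factor of the Bayes error at all lags (Proposition~\ref{prop:vote}).

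\emph{More than two regimes} (Section~\ref{sec:many}). For the nearest-mean decoder applied to a weighted average, a formula like \eqref{eq:Psi} holds with \(\Phi\) and \(\Phibar\) replaced by functions built from the switch costs of \cite{PN} (Theorem~\ref{thm:many}). Waiting reduces the error to \(o(\kappa\ell)\) if and only if all switches are between neighbouring regimes.

\begin{table}[t]
\centering\small
\caption{Leading terms for two regimes as \(\kappa\to0\). Here \(\gamma_0\approx1.844\) and \(\gamma_1\approx0.704\), and \(f\), \(g\), \(\chi\) and \(b_\delta\) are defined in Section~\ref{sec:two}.}
\label{tab:lags}
\begin{tabular}{@{}lll@{}}
\toprule
Lag \(u\) & \(\Plin/\kappa\) & \(\PB/\kappa\)\\
\midrule
\(0\) & \(2\ell+2\gamma_1\sqrt{2\ell}+O(\log\ell)\) & \(2\ell+O(\log\ell)\)\\
\(2\lambda\ell\), \(\lambda<1\) & \(2(1-\lambda)\ell\) & \(2(1-\lambda)\ell\)\\
\(2\ell+x\sqrt{2\ell}\), \(x\in\RR\) & \(f(x)\sqrt{2\ell}\) & \(g(x)\sqrt{2\ell}\)\\
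\(2\ell+\alpha\sqrt{8\ell\log\ell}\), \(\alpha>1\) & \((\gamma_0^2/\alpha)\sqrt{\ell/(2\log\ell)}\) & \(b_\delta\)\\
\(2\lambda\ell\), \(1<\lambda\le\infty\) & \(\delta^2\chi(\delta^2(1-1/\lambda))\) & \(b_\delta\)\\
\quad the same, as \(\delta\to0\) & \(\gamma_0^2/(1-1/\lambda)\) & \(4\log2\)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\emph{Filtering and smoothing under rare switches.} The first-order Bayes error at lag zero was found by Khasminskii and Zeitouni \cite{KZ}. Yao \cite{Yao} compared filtering and smoothing for the telegraph signal, and Shue, Anderson and De Bruyne \cite{SAD} showed that the smoothing error is \(O(\bar s)\). For the Gaussian two-state model, Kaddouri and Ndaoud \cite{KN} determine the online and offline risks up to universal constants, with the signal strength allowed to vary. Their offline rule is a nonlinear local segmentation, and the lag they study is a delay in revealing past labels. We keep the signal strength fixed and obtain sharp constants as a function of the decision lag.

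\emph{Optimal linear filters.} Gambetta et al.\ \cite{GBWGS} seek the best linear filter for reading the initial state of a decaying qubit. Up to time reversal, this is a version of our problem at lag zero with a single switch. They write the error in terms of the cumulative weights, as we do, and solve the Euler--Lagrange equations numerically. A tension between detection and localization is central to Canny's theory of edge detectors \cite{Canny}, under different criteria. We know of no earlier result on the optimal linear misclassification rate at positive lags, or on the peak at the critical lag.

\emph{Tools.} Lemma~\ref{lem:root} adapts the Modica--Mortola argument for transition layers \cite{MM} to discrete time and a deadline. The reduction to windows with one switch in our upper bounds follows \cite{PN}. The constant \(b_\delta\) is a functional of the classical change-point likelihood ratio \cite{IH}, and its limit \(4\log2\) is a direct consequence of Dufresne's identity \cite{Duf}.

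\section{Model and Decoders}\label{sec:model}

\subsection{Observations and time scales}

The regime \((E_t)_{t\in\mathbb Z}\) is a stationary Markov chain on \(\{1,\ldots,K\}\) with switch rate \(\bar s:=\PP(E_{t+1}\ne E_t)\). We observe \(Y_t=\mu_{E_t}+\sigma Z_t\), where the \(Z_t\) are standard normal, independent of each other and of the chain. Let \(\Delta>0\) be the smallest gap between the means \(\mu_1<\cdots<\mu_K\). For a lag \(L\in\{0,1,\ldots,\infty\}\), put
\[
\delta:=\frac\Delta\sigma,\qquad\kappa:=\frac{\bar s}{\delta^2},\qquad\ell:=\log\frac1\kappa,\qquad z:=\sqrt{2\ell},\qquad u:=\delta^2L,\qquad x:=\frac{u-z^2}{z}.
\]
Limits are taken as \(\bar s\to0\) with the means and \(\sigma\) fixed. The lag may depend on \(\bar s\). Constants \(C\) and the terms \(O(\cdot)\) and \(o(\cdot)\) may depend on the fixed parameters. The proofs use a level \(A\) and a horizon \(N\), given by
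\[
\Phibar(A)=\ell^{-4},\qquad N:=\lceil\ell^6\rceil .
\]
Thus \(A\sim\sqrt{8\log\ell}\). A window of length \(O(N)\) contains two or more switches with probability \(O(N^2\bar s^2)=o(\kappa)\).

\subsection{Decoders with a lag}

A decoder with lag \(L\) estimates \(E_t\) from \((Y_s)_{s\le t+L}\), and \(\PB(L)\) is the least error probability of such a decoder.

In Section~\ref{sec:two}, \(K=2\) and the chain is symmetric, so the switch indicators are independent Bernoulli\((\bar s)\) variables. We code the regimes by \(e_t=\pm1\) and rescale the observations to \(X_t=\delta e_t/2+Z_t\). A \emph{linear decoder} with lag \(L\) is
\begin{equation}\label{eq:decoder}
\widehat e_t:=\operatorname{sign}\Bigl(\sum_{r\ge-L}w_rX_{t-r}-\vartheta\Bigr),
\end{equation}
where \(\vartheta\in\RR\), the real sequence \(w\ne0\) is summable and \(\operatorname{sign}0:=1\). The infimum of the error over this class is \(\Plin(L)\). The weights may be negative and may extend over many sojourns. Both \(\Plin\) and \(\PB\) are nonincreasing in \(L\).

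\section{Two Regimes: The Square-Root Law}\label{sec:two}

\subsection{The profile of a window}

Take \(\sum_rw_r^2=1\) in \eqref{eq:decoder}, and let \(y_k\) be the mean of the statistic when \(e_{t-r}=1\) for \(r<k\) and \(e_{t-r}=-1\) for \(r\ge k\). Then \(y_{k+1}-y_k=\delta w_k\). The decoder errs with probability \(\Phi(y_k)\) if \(k\le0\), and with probability \(\Phibar(y_k)\) if \(k\ge1\). This leads to a deterministic problem, which we state in a form that also covers Section~\ref{sec:many}.

Let \(F_-,F_+:\RR\to[0,1]\) be nondecreasing and nonincreasing respectively, and let \(a<b\). A \emph{profile} from \(a\) to \(b\) with lag \(L\) is a finite real sequence \(y_{-l},\ldots,y_n\) with \(0\le l\le L\), \(n\ge1\), \(y_{-l}\le a\) and \(y_n\ge b\). Its \emph{cost} and \emph{energy} are
\[
\cC(y):=\sum_{-l<k\le0}F_-(y_k)+\sum_{0<k<n}F_+(y_k),\qquad\cD(y):=\sum_{-l<k\le n}(y_k-y_{k-1})^2 .
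\]
For \(\beta\in[0,1]\), let
\[
V_\beta:=\min\{F_-+\beta^2,\ F_+\},\qquad J(\beta):=\int_a^b\sqrt{V_\beta(y)}\,dy .
\]
When the lag is infinite, here and below only \(\beta=0\) is allowed, and \(0\cdot\infty:=0\).

\begin{lemma}[Optimal profiles]\label{lem:root}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every profile, every \(\beta\) and every \(q\ge0\),
\[
\cC(y)+q^2\cD(y)\ge2qJ(\beta)-\beta^2L-2 .
\]
\item Let \(F_\pm\) be continuous, positive and strictly monotone on \([a,b]\), and let \(d>0\). There is a nondecreasing profile with \(y_{-l}=a\), \(y_n=b\), \(\cD(y)\le d\) and
\[
\cC(y)\le\max_\beta\Bigl\{\frac{J(\beta)^2}{d}-\beta^2L\Bigr\}+1,\qquad
l\le1+\frac{(b-a)^2}{d\sqrt{F_-(a)}},\qquad n\le1+\frac{(b-a)^2}{d\sqrt{F_+(b)}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
There is a point \(m=m_\beta\in[a,b]\) such that \(V_\beta=F_-+\beta^2\) on \([a,m)\) and \(V_\beta=F_+\) on \((m,b]\).

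(i) The function \(V:=V_\beta\mathbf 1_{[a,b]}\le1\) is nondecreasing on \((-\infty,m)\) and nonincreasing on \((m,\infty)\). Let \(I(y):=\int_a^y\sqrt V\), and call the move from \(y_{k-1}\) to \(y_k\) step \(k\). Let \(k_1\) be the first step that ends in \([m,\infty)\), and \(k_2\) the last that starts in \((-\infty,m]\). Then \(k_1\le k_2\), and the steps strictly between them change \(I\) by a nonpositive total. The other steps therefore raise \(I\) by at least \(J(\beta)\) in total.

Put \(v_k:=V(y_k)\) for \(k<k_1\), \(v_k:=1\) for \(k\in\{k_1,k_2\}\), and \(v_k:=V(y_{k-1})\) for \(k>k_2\). For each of these steps, the monotonicity of \(V\) gives
\[
2q\bigl(I(y_k)-I(y_{k-1})\bigr)\le2q\sqrt{v_k}\,|y_k-y_{k-1}|\le v_k+q^2(y_k-y_{k-1})^2 .
\]
Sum these inequalities and use \(\sum v_k\le2+\sum_{-l<k<n}V(y_k)\le2+\cC(y)+\beta^2L\).

(ii) Let \(q:=J(\beta)/d\), and let \(y(\cdot)\) solve
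\begin{equation}\label{eq:ode}
y'=\sqrt{V_\beta(y)}/q,\qquad y(0)=m_\beta .
\end{equation}
It equals \(a\) at time \(-T_-\) and \(b\) at time \(T_+\), where \(T_-=q\int_a^{m_\beta}V_\beta^{-1/2}\) and \(T_+=q\int_{m_\beta}^bV_\beta^{-1/2}\). Extend it by constants outside this interval. The time \(T_-\) is continuous in \(\beta\), and vanishes at \(\beta=1\) because \(m_1=a\). If \(T_-\le L\) at \(\beta=0\), choose \(\beta=0\). Otherwise choose \(\beta\) with \(T_-=L\). In both cases \(\beta^2T_-=\beta^2L\).

Set \(y_k:=y(k)\), \(l:=\lceil T_-\rceil\) and \(n:=\max\{1,\lceil T_+\rceil\}\). The bounds on \(l\) and \(n\) follow from \(q\le(b-a)/d\). By the Cauchy--Schwarz inequality, \(\cD(y)\le\int y'^2=J(\beta)/q=d\). Bounding the term \(k=0\) of the cost by one and comparing the two monotone sums with integrals,
\[
\cC(y)\le1+\int_{-T_-}^{T_+}V_\beta(y(t))\,dt-\beta^2T_-=1+qJ(\beta)-\beta^2L .\qedhere
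\]
\end{proof}

Equation \eqref{eq:ode} is the square-root law. The weight of a past observation is proportional to the square root of the probability that a switch at that position causes an error. For a future observation, a constant \(\beta^2\) is added under the root, just large enough for the window to end by time \(t+L\).

For the rest of this section \(F_-=\Phi\) and \(F_+=\Phibar\).

\begin{lemma}[From a profile to a decoder]\label{lem:weights}
Let \(y\) be a profile with lag \(L\), \(y_{-l}=-z\), \(y_n=A\), \(l+n\le2N\) and \(\cD(y)\le\delta^2-2\ell^{-2}\). Then some linear decoder with lag \(L\), finitely many weights and \(\vartheta=0\) has error at most \(\bar s\,(\cC(y)+o(1))\). Its weights are nonnegative if \(y\) is nondecreasing.
\end{lemma}

\begin{proof}
Append \(\lceil\ell^3\rceil\) nonnegative steps leading from \(A\) to \(z\). Their energy can take any value between \((z-A)^2/\lceil\ell^3\rceil\le2\ell^{-2}\) and \((z-A)^2>\delta^2\), so we can make the total energy exactly \(\delta^2\). The cost grows by at most \(\lceil\ell^3\rceil\Phibar(A)=o(1)\).

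With \(w_r:=(y_{r+1}-y_r)/\delta\), the statistic has conditional variance one. Its mean is \(\pm z\) on a window without switches, where the error is \(\Phibar(z)=o(\kappa)\). A single switch at position \(k\) has probability at most \(\bar s\). It gives the mean \(\pm y_k\), with the sign of the new regime, and the conditional error is the \(k\)th term of the cost. Two or more switches have probability \(o(\kappa)\).
\end{proof}

\subsection{The best linear decoder}

Let \(J_z(\beta)\) be the integral in \eqref{eq:Psi}, and let
\[
\gamma(\beta):=\int_\RR\Bigl(\sqrt{V_\beta(y)}-\beta\,\mathbf 1\{y<0\}\Bigr)dy,\qquad
\gamma_0:=\gamma(0)=2\int_0^\infty\sqrt{\Phibar}\approx1.844,\qquad\gamma_1:=\gamma(1)\approx0.704 .
\]
We have \(V_\beta\le\Phibar\), and \(|V_\beta-\beta^2|\le\Phi\) on the negative half-line. The integrand is therefore at most \(\Phibar(|y|)^{1/2}\) in absolute value. Hence \(\gamma\) is continuous, \(|\gamma|\le\gamma_0\), and, uniformly in \(\beta\),
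\begin{equation}\label{eq:J}
J_z(\beta)=\beta z+\gamma(\beta)+O(e^{-z^2/4}),\qquad J_z(\beta)\le\beta z+\gamma_0 .
\end{equation}
Taking \(\beta=0\) for the lower bound and maximizing a quadratic for the upper bound gives
\begin{equation}\label{eq:Psi-large}
\gamma_0^2-o(1)\le\Psi(z,u)\le\frac{\gamma_0^2\,u}{u-z^2}\qquad(u>z^2).
\end{equation}

\begin{theorem}[Square-root law]\label{thm:linear}
Let \(z_-:=\sqrt{z^2-8\log\ell}\). Uniformly in \(0\le L\le\infty\),
\[
\Psi(z_-,u)-2\delta^2-o(1)\le\frac{\Plin(L)}{\kappa}\le\Psi(z,u)+\delta^2+o(1).
\]
The upper bound is achieved by finitely many nonnegative weights with the threshold midway between the means.
\end{theorem}

The lower bound cannot be reduced to windows with one switch, because the weights may cover many sojourns. We apply Lemma~\ref{lem:root} instead to the random path of the conditional mean, whose expected energy is controlled for all weights at once.

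\begin{proof}
By \eqref{eq:Psi-large}, both values of \(\Psi\) equal \(\gamma_0^2+o(1)\) when \(L\ge N\).

\emph{Upper bound.} By monotonicity we may assume \(L\le N\). Apply Lemma~\ref{lem:root}(ii) on \([-z,A]\) with \(d=\delta^2-2\ell^{-2}\), which gives \(n=O(\ell^3)\), and then Lemma~\ref{lem:weights}. Since \(J(\beta)^2\le J_z(\beta)^2=O(\ell)\), replacing \(d\) by \(\delta^2\) changes the bound by \(o(1)\).

\emph{The energy of the mean.} Fix a linear decoder, scaled so that \(\sum_rw_r^2=1\), and let
\[
G_t:=\frac\delta2\sum_{r\ge-L}w_re_{t-r}-\vartheta .
\]
Its error is \(P=\EE\,\Phibar(e_0G_0)\). Since \(\Psi=O(\ell)\), we may assume \(P\le\kappa\ell^{3/2}\). The chain has autocovariance \(\nu^{|k|}\) with \(\nu=1-2\bar s\). With respect to \(d\omega/2\pi\), the process \(e_t-e_{t-1}\) therefore has spectral density
\[
\frac{(1-\nu^2)\,v}{(1-\nu)^2+\nu v}\le\frac{4\bar s}{1-\bar s},\qquad v:=|1-e^{i\omega}|^2\le4 .
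\]
By Parseval's identity, \(\EE(G_0-G_{-1})^2\le\delta^2\bar s/(1-\bar s)\).

\emph{Isolated switches.} For \(q\ge0\), put \(h_t:=\Phibar(e_tG_t)+q^2(G_t-G_{t-1})^2\). Let \(\cI_t\) be the event that \(e_t\ne e_{t+1}\), while \(e_s=e_{s+1}\) for \(0<|s-t|\le2N\). The events \(\cI_{-k}\), \(|k|\le N\), are disjoint, so stationarity gives
\begin{equation}\label{eq:transport}
P+\frac{q^2\delta^2\bar s}{1-\bar s}\ge\EE h_0\ge\sum_{|k|\le N}\EE[h_0\mathbf 1_{\cI_{-k}}]=\EE[H\mathbf 1_{\cI_0}],\qquad H:=\sum_{|k|\le N}h_k .
\end{equation}
On \(\cI_0\), write \(y_k:=e_1G_k\). Then \(\Phibar(e_kG_k)\) equals \(\Phi(y_k)\) for \(-N\le k\le0\) and \(\Phibar(y_k)\) for \(1\le k\le N\). Since \(N\Phibar(A)\ge\ell^2\),
\begin{equation}\label{eq:cross}
H<\ell^2\quad\Longrightarrow\quad\min_{-N\le k\le0}y_k\le-A\quad\text{and}\quad\max_{1\le k\le N}y_k\ge A .
\end{equation}

\emph{The deadline.} Let \(\cG:=\cI_0\cap\{e_{-L}G_{-L}\ge z_-\}\) if \(L\le N\), and \(\cG:=\cI_0\) otherwise. In the first case \(y_{-L}\le-z_-\) on \(\cG\). The variable \(e_{-L}G_{-L}\) depends only on \((e_s)_{s\le0}\), so it is independent of \(\{e_0\ne e_1\}\). Since \(\Phibar(z_-)\ge\kappa\ell^{7/2}/C\), Markov's inequality gives
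\[
\PP(e_{-L}G_{-L}<z_-)\le P/\Phibar(z_-)=O(\ell^{-2}).
\]
As \(\PP(\cI_0)=\bar s(1-\bar s)^{4N}\), in both cases
\begin{equation}\label{eq:good}
\PP(\cG)\ge\bar s\,(1-O(\ell^{-2})).
\end{equation}

\emph{Lower bound.} If \(L\le N\), take any \(\beta\) and \([a,b]=[-z_-,A]\). If \(L>N\), take \(\beta=0\) and \([a,b]=[-A,A]\). Let \(q:=J(\beta)/\delta^2\) and \(B:=2qJ(\beta)-\beta^2L-2\), so that \(q^2\le C\ell\) and \(B\le C\ell\). On \(\cG\) we have \(H\ge B\). This is clear if \(H\ge\ell^2\). Otherwise, by \eqref{eq:cross}, the sequence \((y_k)\) contains a profile from \(a\) to \(b\) with lag \(L\), and Lemma~\ref{lem:root}(i) applies. Now \eqref{eq:transport}, \eqref{eq:good} and \(H\ge0\) give \(P/\bar s\ge B-q^2\delta^2-o(1)\), that is,
\[
P/\kappa\ge J(\beta)^2-\beta^2u-2\delta^2-o(1).
\]
Finally, \(\int_A^\infty\sqrt{\Phibar}=O(\ell^{-2})\). So \(J(\beta)^2\) equals \(J_{z_-}(\beta)^2-o(1)\) if \(L\le N\), and \(\gamma_0^2-o(1)\) if \(L>N\). All error terms are uniform in \(w\), \(\vartheta\), \(\beta\) and \(L\).
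\end{proof}

Expanding the square in \eqref{eq:Psi} by means of \eqref{eq:J}, we obtain, uniformly in \(L\),
\begin{equation}\label{eq:f}
\Plin(L)/\kappa=zf(x)+O(\log\ell),\qquad f(x):=\max_{0\le\beta\le1}\{2\beta\gamma(\beta)-\beta^2x\}.
\end{equation}

At long lags the error is a bounded number of steps per switch, so the three steps left open by Theorem~\ref{thm:linear} affect the leading constant. They are accounted for by a convex problem on the integers. For \(d>0\), let
\[
\chi(d):=\inf\Bigl\{\sum_{k\in\mathbb Z}\Phibar(|y_k|)\ :\ y_k\le0\text{ for }k\le0,\ \ y_k\ge0\text{ for }k\ge1,\ \ \sum_{k\in\mathbb Z}(y_k-y_{k-1})^2\le d\Bigr\}.
\]

\begin{proposition}[Long lags]\label{prop:long}
If \(u/z^2\to\lambda\in(1,\infty]\), then \(\Plin(L)/\bar s\to\chi(\delta^2(1-1/\lambda))\in(0,\infty)\).
\end{proposition}

Thus detection uses the fraction \(1/\lambda\) of the noise budget, and the rest locates the switch. The centred uniform window of \cite{PN} has \(\lambda=2\) and error bound \(4\sqrt\pi\,\kappa\sqrt\ell\,(1+o(1))\). At the same lag the best weights have error of order \(\kappa\).

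\subsection{Comparison with the Bayes smoother}\label{sec:bayes}

Let \(g(x):=\EE(2Z-x)_+\) for a standard normal \(Z\), with \(g(\infty):=0\). Let \((S_k)\) be a random walk from zero with \(N(-\delta^2/2,\delta^2)\) steps, let \(R:=\sum_{k\ge1}e^{S_k}\), and let \(R'\) be an independent copy of \(R\). Put
\[
b_\delta:=\delta^2\,\EE\min\{R,\ 1+R'\}.
\]

\begin{theorem}[Bayes error at every lag]\label{thm:bayes}
Uniformly in \(0\le L\le\infty\),
\[
\PB(L)/\kappa=\bigl(zg(x)+b_\delta\bigr)(1+o(1))\qquad\text{and}\qquad\PB(L)/\kappa=zg(x)+O(\log\ell).
\]
Moreover \(0<b_\delta<\infty\), and \(b_\delta\to4\log2\) as \(\delta\to0\).
\end{theorem}

The term \(zg(x)\) comes from switches that have not been noticed by the deadline, and \(b_\delta\) from switches placed on the wrong side of \(t\). Past the critical lag \(u=z^2\), the function \(g\) has a Gaussian tail, while \(f(x)\) decays only like \(\gamma_0^2/x\). This difference produces the peak.

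\begin{corollary}[The price of linearity]\label{cor:ratio}
Let \(\rho(L):=\Plin(L)/\PB(L)\).
\begin{enumerate}[label=(\roman*)]
\item At lag zero, \(\rho(0)=1+\gamma_1\sqrt{2/\ell}+O(\ell^{-1}\log\ell)\).
\item If \(x\to-\infty\), then \(\rho(L)\to1\). If \(x\to x_0\in\RR\), then \(\rho(L)\to f(x_0)/g(x_0)\).
\item The largest ratio is
\[
\sup_L\rho(L)=\frac{\gamma_0^2}{b_\delta}\sqrt{\frac{\ell}{2\log\ell}}\,(1+o(1)),
\]
and lags that attain it to first order satisfy \(u=2\ell+(1+o(1))\sqrt{8\ell\log\ell}\).
\item If \(u/z^2\to\lambda\in(1,\infty]\), then \(\rho(L)\to\delta^2\chi(\delta^2(1-1/\lambda))/b_\delta\). This limit exceeds one for every \(\delta>0\). As \(\delta\to0\), it tends to
\[
\frac{\gamma_0^2}{4\log2}\cdot\frac1{1-1/\lambda}\approx\frac{1.226}{1-1/\lambda}.
\]
\end{enumerate}
\end{corollary}

Part~(i) improves the rate \(\ell^{-1/4}\) of \cite{PN} to \(\ell^{-1/2}\), and shows that no linear decoder improves on this rate or its constant. The loss in part~(iii) disappears when the two tasks are given to different averages.

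\begin{proposition}[A vote of three averages]\label{prop:vote}
There is a constant \(C\), depending only on \(\delta\), with the following property. For all small \(\kappa\) and every \(L\), the majority vote of three suitable linear decoders with lag \(L\) has error at most \(C\PB(L)\).
\end{proposition}

The last four results are proved in Appendix~\ref{app:two}.

\section{More Than Two Regimes: Skipped Regimes}\label{sec:many}

Let the transition matrix be \(\mathrm{Id}+\varepsilon\Gamma\), where \(\Gamma\) is a fixed irreducible generator and \(\varepsilon\to0\). Write \(\bar s_{ji}:=\PP(E_t=j,\ E_{t+1}=i)\). The ratios \(\bar s_{ji}/\bar s\), \(i\ne j\), do not depend on \(\varepsilon\). We consider decoders that return the regime whose mean is nearest to
\[
\sum_{r=-\min\{L,M\}}^{M}w_rY_{t-r},\qquad w_r\ge0,\quad\sum_rw_r=1 .
\]
Here \(M\) is any sequence of integers with \(M/\ell\to\infty\) and \(M\bar s\to0\), so the window is short compared with a sojourn. Let \(P_{\mathrm{avg}}(L)\) be the least error in this class.

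Let \(h_{ij}\) be half the distance from \(\mu_i\) to the next mean in the direction of \(\mu_j\). The switch cost of \cite{PN} is \(c_{ji}:=1-h_{ij}/|\mu_i-\mu_j|\). As \(y\) runs from \(0\) to \(1\), the point \(\mu_j+y(\mu_i-\mu_j)\) leaves the decision region of \(j\) at \(y=1-c_{ij}\) and enters that of \(i\) at \(y=c_{ji}\). We therefore define \(J(\beta)\) on \([a,b]=[0,1]\) with
\[
F_-(y):=\sum_{i\ne j}\frac{\bar s_{ji}}{\bar s}\,\mathbf 1\{y>1-c_{ij}\},\qquad
F_+(y):=\sum_{i\ne j}\frac{\bar s_{ji}}{\bar s}\,\mathbf 1\{y<c_{ji}\}.
\]

\begin{theorem}[Square-root law for \(K\) regimes]\label{thm:many}
If \(u/z^2\to\lambda\in[0,\infty]\), then
\[
\frac{P_{\mathrm{avg}}(L)}{2\kappa\ell}\to\Theta(\lambda):=\max_{0\le\beta\le1}\{4J(\beta)^2-\beta^2\lambda\}.
\]
Moreover, \(\Theta(\infty)=0\) if and only if \(\Gamma_{ji}=0\) whenever \(|i-j|\ge2\). In contrast, \(\PB(\infty)=O(\kappa)\) for every \(\Gamma\).
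\end{theorem}

The proof is in Appendix~\ref{app:many}. At lag zero the optimal error is asymptotic to \(8\kappa\ell\,(\int_0^1\sqrt{F_+})^2\), against \(8\kappa\ell\int_0^1F_+\) for the best uniform window \cite{PN}. For example, take three equally spaced means, with all six switches equally frequent. In units of \(\kappa\ell\), the uniform window has error \(14/3\), the best trailing weights have error \(2(1+1/\sqrt{12})^2\approx3.32\), and the best two-sided weights have error \(2/3\).

\section{Discussion}\label{sec:discussion}

A comparison at lag zero and at infinite lag would suggest that a well-chosen moving average is always within a constant factor of the Bayes decoder. This fails at the shortest lags for which the Bayes smoother has its full offline accuracy, which are the lags a designer is most likely to choose. To reach its own offline accuracy, a single average needs a lag of larger order than \(\ell\).

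The results are limits in a logarithmic parameter, and the peak grows slowly. For weak signals its leading term is still below two at \(\kappa=10^{-4}\). We have not run simulations, and we make no claim about the accuracy of the expansions at such switch rates.

Two questions remain. The lower bound uses Gaussian noise and linearity in the observations, and we do not know the size of the peak when each observation may first be clipped or otherwise transformed. It also uses the Markov property, both in the spectral estimate and to make a switch unpredictable at the deadline. It would be interesting to know for which other sojourn laws \eqref{eq:Psi} remains optimal.

\appendix

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Positive multiples of the sequence \((k-1/2)^{1/3}\) show that \(\chi\) is finite and tends to zero at infinity. Also \(\chi(d)\ge\Phibar(\sqrt d)>0\), and \(\chi\) is convex because \(\Phibar\) is convex on \([0,\infty)\). So \(\chi\) is continuous, and at \(d_0:=\delta^2(1-1/\lambda)\) there is \(q>0\) with \(\chi(d)+q^2d\ge\chi(d_0)+q^2d_0\) for all \(d>0\).

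A sequence that ends at a level \(v>0\) can be continued by the tail \((v^3+k)^{1/3}\), \(k\ge1\). This adds at most \(1/(3v)\) to the energy and at most \(\int_v^\infty3t^2\Phibar(t)\,dt\) to \(\sum\Phibar(|y_k|)\). It follows that every finite sequence that starts below \(-v\) and ends above \(v\) satisfies
\begin{equation}\label{eq:layer}
\sum\Phibar(|y_k|)+q^2\sum(y_k-y_{k-1})^2\ge\chi(d_0)+q^2d_0-o(1)\qquad(v\to\infty).
\end{equation}
To see this, attach tails at both ends and shift the index so that \(y_0\le0<y_1\). Then replace \(y_k\) by \(-|y_k|\) for \(k\le0\) and by \(|y_k|\) for \(k\ge1\), which does not increase the energy.

\emph{Lower bound.} We use the notation of the proof of Theorem~\ref{thm:linear} with this \(q\), and put \(B:=\chi(d_0)+q^2\delta^2\). By \eqref{eq:transport} and \eqref{eq:good}, it suffices to show that \(H\ge B-o(1)\) on \(\cG\). Suppose that \(H\le B\). If \(\lambda=\infty\), the claim follows from \eqref{eq:cross} and \eqref{eq:layer}.

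If \(\lambda<\infty\), let \(k^*\) be the first index after \(-L\) with \(y_{k^*}\ge-\sqrt z\). Each positive index before \(k^*\) contributes at least \(1/2\) to \(H\), so \(k^*\le2B+1\). The steps from \(-L\) to \(k^*\) therefore have energy at least
\[
\frac{(z_--\sqrt z)^2}{L+2B+1}=\frac{\delta^2}{\lambda}-o(1).
\]
Every step is at most \(\sqrt B/q\), so \(y_{k^*}\le-\sqrt z+O(1)\). By \eqref{eq:cross}, the sequence later reaches \(A\). Applying \eqref{eq:layer} to this later part gives \(H\ge\chi(d_0)+q^2(d_0+\delta^2/\lambda)-o(1)=B-o(1)\).

\emph{Upper bound.} Fix \(d<d_0\) and \(\eta>0\). Take a sequence that is admissible for \(\chi(d)\) and has sum below \(\chi(d)+\eta\). It tends to \(\pm\infty\) at the two ends. Replacing its far ends by the tails above keeps the sum below \(\chi(d)+2\eta\) and the energy below \(d_0\). After clipping to \([-A,A]\), it passes from \(-A\) to \(A\) within \(O(A^3)=o(\ell)\) steps of the origin.

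Precede this passage by equal steps from \(-z\) to \(-A\), starting at index \(-\min\{L,\lceil\ell^2\rceil\}\). They add \(\delta^2/\lambda+o(1)\) to the energy and at most \(\lceil\ell^2\rceil\Phibar(A)=o(1)\) to the cost. Apply Lemma~\ref{lem:weights}, and let \(\eta\to0\) and \(d\to d_0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
We decode \(e_0\), and first assume \(L\le N\). For \(-L<k\le N\), let \(p_k\) be the density of \((X_s)_{-N\le s\le L}\) when \(e_s=-1\) for \(s\le-k\) and \(e_s=1\) for \(s>-k\). Let \(\mathsf c\) be the density when all \(e_s=-1\), and put
\[
\mathsf a:=\bar s\sum_{k=1}^Np_k,\qquad\mathsf b:=\bar s\sum_{-L<k\le0}p_k,\qquad
D_1:=\int\min\{\mathsf a,\mathsf c\},\qquad D_2:=\int\min\{\mathsf a,\mathsf b\}.
\]
A bar denotes the same density with the regimes exchanged. We use two standard facts. The minimum of nonnegative numbers is subadditive in each argument. If two regime paths differ at \(n\) sites, their densities satisfy \(\int\min\{p,p'\}\le\int\sqrt{pp'}=e^{-\delta^2n/8}\).

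\emph{Reduction.} The optimal test among paths with at most one switch gives
\[
\PB(L)\le\tfrac12\int\min\{\mathsf a+\bar{\mathsf b}+\bar{\mathsf c},\ \bar{\mathsf a}+\mathsf b+\mathsf c\}+o(\kappa).
\]
The paths in \(\bar{\mathsf b}+\bar{\mathsf c}\) and those in \(\mathsf b+\mathsf c\) differ at more than \(N\) sites, so these pairs contribute \(o(\kappa)\). The paths of \(p_k\) and \(\bar p_{k'}\) differ at \(N+L+1-|k-k'|\) sites, and at most \(2i\) pairs in \(\{1,\ldots,N\}^2\) have \(|k-k'|=N-i\). Hence \(\int\min\{\mathsf a,\bar{\mathsf a}\}\le C\kappa e^{-u/8}\), and
\begin{equation}\label{eq:bayes-up}
\PB(L)\le D_1+D_2+C\kappa e^{-u/8}+o(\kappa).
\end{equation}

All paths in \(\mathsf a\), \(\mathsf b\) and \(\mathsf c\) have \(e_{-N}=-1\). By the Markov property, the observations before time \(-N\) have the same conditional law on all of them, and only randomize the decision. The same is true of the mirrored paths. Therefore
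\begin{equation}\label{eq:bayes-low}
(1-\bar s)^{-2N}\PB(L)\ge\int\min\{\mathsf a,\mathsf b+\mathsf c\}\ge D_1+D_2-\int\min\{\mathsf a,\mathsf b,\mathsf c\}\ge D_1 .
\end{equation}

\emph{Misplaced switches.} Under \(p_0\), the sequences \(\log(p_k/p_0)=\delta(X_0+\cdots+X_{1-k})\) and \(\log(p_{-k}/p_0)=-\delta(X_1+\cdots+X_k)\) are independent copies of \((S_k)\). Write \(R_n\) and \(R'_n\) for the partial sums of \(R\) and \(R'\). Then \(D_2=\bar s\,\EE\min\{R_N,1+R'_{L-1}\}\) for \(L\ge1\). So \(D_2\le\kappa b_\delta\), and \(D_2/\kappa\to b_\delta\) if \(L\to\infty\). Also
\[
0<b_\delta\le\delta^2\sum_{k\ge1,\ k'\le0}e^{-\delta^2(k-k')/8}<\infty .
\]

\emph{Missed switches.} Under \(p_k\), the variable \(\Lambda_k:=\log(p_k/\mathsf c)\) is \(N(v/2,v)\) with \(v=u+\delta^2k\). From
\[
\sum_{k=1}^N\min\{\bar sp_k,\mathsf c/N\}\le\min\{\mathsf a,\mathsf c\}\le\sum_{k=1}^N\min\{\bar sp_k,\mathsf c\}
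\]
we obtain, with \(\tau_-:=\log(1/(N\bar s))\) and \(\tau_+:=\log(N^2/\bar s)\),
\[
\sum_{k=1}^N\PP(\Lambda_k\le\tau_-)\le\frac{D_1}{\bar s}\le\sum_{k=1}^N\bigl(\PP(\Lambda_k\le\tau_+)+N^{-2}\bigr).
\]
Solving a quadratic inequality shows that \(\PP(\Lambda_k\le\tau_\pm)=\PP(U_\pm\ge u+\delta^2k)\), where \(U_\pm:=(Z+\sqrt{Z^2+2\tau_\pm})^2\). On \(\{|Z|\le3\sqrt{\log\ell}\}\) we have \(U_\pm=z^2+2zZ+O(\log\ell)\). The complement contributes \(o(1)\) to \(\EE U_\pm\) and to \(\EE|z^2+2zZ|\). Summing over \(k\) gives
\[
zg(x+\eta)-o(1)\le D_1/\kappa\le zg(x-\eta)+o(1),\qquad\eta:=Cz^{-1}\log\ell .
\]
Since \(|g'|\le1\), \eqref{eq:bayes-up} and \eqref{eq:bayes-low} yield the second formula of the theorem.

We also have \(|g'(x)|=\Phibar(x/2)\le C(1+x_+)g(x)\). Hence \(g(x\pm\eta)=g(x)(1+o(1))\) for \(x\le\log\ell\), while \(zg(x-\eta)=o(1)\) for larger \(x\). So \(D_1/\kappa=zg(x)(1+o(1))+o(1)\) uniformly.

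\emph{Adding the two terms.} It suffices to prove the first formula along sequences on which \(x\) is bounded above or tends to infinity. In the first case \(zg(x)\ge z/C\), and the second formula suffices. In the second case \(L\to\infty\), and
\[
\int\min\{\mathsf a,\mathsf b,\mathsf c\}\le\bar s\sum_{k\ge1,\ k'\le0}\min\bigl\{e^{-\delta^2(k-k')/8},\ \PP(U_+\ge u)+N^{-2}\bigr\}=o(\kappa)
\]
by dominated convergence. Thus \eqref{eq:bayes-up} and \eqref{eq:bayes-low} agree to first order.

\emph{Lags \(L>N\).} Here \(zg(x)=o(1)\), and \(\PB(L)\le\PB(N)=\kappa(b_\delta+o(1))\). For the lower bound, define \(\mathsf a\) and \(\mathsf b\) on the window \([-N,N]\). Their paths agree at both ends, so all observations outside the window only randomize the decision. Hence \(\PB(L)\ge(1-\bar s)^{2N}D_2=\kappa(b_\delta-o(1))\).

\emph{Weak signals.} Realize \(S_k\) as \(W(k\delta^2)-k\delta^2/2\) for a standard Brownian motion \(W\). For \(\delta\le1\),
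\[
\delta^2R\le R^*:=2\sum_{n\ge0}\ \sup_{n\le t\le n+1}e^{W(t)-t/2},\qquad\EE\sqrt{R^*}\le C\sum_{n\ge0}e^{-n/8}<\infty .
\]
As \(\delta\to0\), \(\delta^2R\to\int_0^\infty e^{W(t)-t/2}dt\) almost surely. By Dufresne's identity \cite{Duf}, this integral has the law of \(2/T\) for a standard exponential variable \(T\). Bounding the minimum by the geometric mean justifies dominated convergence, so
\[
b_\delta\to\EE\frac{2}{\max\{T,T'\}}=4\int_0^\infty\frac{e^{-t}-e^{-2t}}{t}\,dt=4\log2,
\]
where \(T'\) is an independent copy of \(T\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
(i) Since \(J_z\) is nondecreasing in \(\beta\), \(\Psi(z,0)=(z+\gamma_1)^2+o(1)\), and likewise for \(z_-\). So \(\Plin(0)/\kappa=z^2+2\gamma_1z+O(\log\ell)\). On the other hand, \(\PB(0)/\kappa=zg(-z)+O(\log\ell)=z^2+O(\log\ell)\).

(ii) Both \(f\) and \(g\) are continuous, \(g\) is positive, and both equal \(|x|+O(1)\) as \(x\to-\infty\). Apply \eqref{eq:f} and Theorem~\ref{thm:bayes}. The same argument shows that \(\rho=O(1)\) whenever \(x\) is bounded above.

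(iii) For \(x>0\), the bound \(\gamma\le\gamma_0\) gives \(f(x)\le\gamma_0^2/x\). The choice \(\beta=\gamma_0/x\) shows that \(xf(x)\to\gamma_0^2\) as \(x\to\infty\). Also \(\log g(x)\sim-x^2/8\). Let \(x_*:=2\sqrt{\log\ell}\), and let \(\rho_*:=\gamma_0^2z/(b_\delta x_*)\) be the claimed maximum. If \(x\sim\alpha x_*\) for a fixed \(\alpha>0\), then
\[
\Plin(L)/\kappa\sim b_\delta\rho_*/\alpha,\qquad zg(x)=\ell^{(1-\alpha^2)/2+o(1)} .
\]
For \(\alpha>1\) this gives \(\rho\sim\rho_*/\alpha\). By monotonicity in \(L\), and since \(\PB/\kappa\ge b_\delta-o(1)\), we have \(\rho\le(1+o(1))\rho_*/\alpha\) on \(\{x\ge\alpha x_*\}\) for every \(\alpha>0\). For \(\alpha<1\) and \(0\le x\le\alpha x_*\), we have \(\Plin/\kappa=O(z)\), so \(\rho\le\ell^{\alpha^2/2+o(1)}=o(\rho_*)\). For \(x\le0\), \(\rho=O(1)\). Letting \(\alpha\) tend to one from both sides proves both claims.

(iv) The limit follows from Proposition~\ref{prop:long} and Theorem~\ref{thm:bayes}. By \eqref{eq:Psi-large} and the choice \(\beta=\gamma_0z/(u-z^2)\to0\), we have \(\Psi(z,u)\to\gamma_0^2/(1-1/\lambda)\), and likewise for \(z_-\). By Theorem~\ref{thm:linear}, \(\delta^2\chi(\delta^2(1-1/\lambda))\) is within \(2\delta^2\) of this value, which gives the limit as \(\delta\to0\).

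It remains to show that the limit exceeds one, and by monotonicity we may take \(L=\infty\). Use the window \([-N,N]\) as in the preceding proof, and let \(\EE_0\) denote expectation given the path of \(p_0\). On the paths in \(\mathsf a\) and \(\mathsf b\), a decoder errs with total probability \((1-o(1))\bar s/2\) times
\[
\EE_0\min\{R_N,1+R'_{N-1}\}+\EE_0\bigl[\,|\zeta|\,;\ \widehat e_0\ne\operatorname{sign}\zeta\,\bigr],\qquad\zeta:=R_N-1-R'_{N-1}.
\]
The mirrored paths contribute at least \((1-o(1))\kappa b_\delta/2\). So it suffices to bound the second expectation below by a positive constant, uniformly over linear decoders.

Condition on all observations except \(X_0\) and \(X_1\). The pair \((\xi,\xi'):=(\log R_N,\log R'_{N-1})\) is then a translate of \((\delta X_0,-\delta X_1)\). With probability at least \(1/2\) the translation is bounded by a constant, and the conditional density of the pair is then bounded below on each compact set. A linear decoder divides the \((\xi,\xi')\)-plane into two convex sets. But \(\zeta=e^\xi-1-e^{\xi'}\) is negative at \((-1,-5)\) and \((3,5)\), and positive at their midpoint \((1,0)\). After any small common translation of these three points, the decoder disagrees with \(\operatorname{sign}\zeta\) at one of them. So within three small discs of equal radius, on which \(|\zeta|\) is bounded below, the set of disagreement has at least the area of one disc. This gives the required constant.
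\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vote}]
For \(x\le4\) we have \(\rho=O(1)\), so three copies of one decoder suffice. For \(4<x\le3\sqrt{\log\ell}\) we construct a vote with error at most \(C\kappa(1+zg(x))\), which is enough by Theorem~\ref{thm:bayes}. At the upper end of this range \(zg(x)=o(1)\), so the last of these votes also serves for all longer lags.

The first decoder is the trailing uniform window of length \(\lceil4z^2/\delta^2\rceil\). It errs with probability at most \(\Phibar(z)=o(\kappa)\) if its window contains no switch.

For the second, let \(a:=x/2-1/x<A\), and take \(L\) equal steps from \(y_{-L}=-z\) to \(y_0=a\). Their energy is
\[
\frac{(z+a)^2}{L}=\delta^2\Bigl(1-\frac{2z/x-a^2}{u}\Bigr)\le\delta^2-\frac{\delta^2}{xz}.
\]
Continue with the profile of Lemma~\ref{lem:root}(ii) from \(a\) to \(A\), with lag zero and \(d=\delta^2/(2xz)\). It has \(O(\ell^3)\) steps. Form the decoder of Lemma~\ref{lem:weights}. Its conditional errors, summed over the switch positions \(1\le k\le C\ell^3\), are at most
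\[
1+o(1)+\frac1d\Bigl(\int_a^\infty\sqrt{\Phibar}\Bigr)^2\le2+Cxz\,\frac{\Phibar(a)}{a^2}\le2+Czg(x).
\]
The last step uses \(\Phibar(a)\le C\Phibar(x/2)\le Cxg(x)\).

The third decoder has threshold zero and weights \((y_{r+1}-y_r)/\delta\), where \(y_k\) is a fixed multiple of \((k-1/2)^{1/3}\) with energy at most \(\delta^2\), clipped to \([-A,A]\). It needs lag \(O(A^3)\le L\). Its conditional error at position \(k\) is at most \(\Phibar(|y_k|)\), and these errors sum to \(O(1)\) over any \(O(\ell^3)\) positions.

The three windows lie in one interval of length \(O(\ell^3)\). If the vote errs, then at least one of any two voters errs. Use the first and second voters if the interval contains no switch. For one switch, use the first and third if its position is \(k\le0\), and the second and third if \(k\ge1\). Two or more switches have probability \(o(\kappa)\).
\end{proof}

\subsection{Proof for Section~\ref{sec:many}}\label{app:many}

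\begin{proof}[Proof of Theorem~\ref{thm:many}]
The partial sums \(y_k:=\sum_{r<k}w_r\) form a nondecreasing profile from \(0\) to \(1\) with lag \(L\) and energy \(\|w\|^2:=\sum_rw_r^2\). Suppose that the window contains one switch, from \(j\) to \(i\), at position \(k\). This has probability \((1-o(1))\bar s_{ji}\), uniformly in \(k\), because \(M\bar s\to0\). The average is then normal with mean \(\mu_j+y_k(\mu_i-\mu_j)\) and variance \(\sigma^2\|w\|^2\). The regime to be decoded is \(j\) if \(k\le0\), and \(i\) if \(k\ge1\).

\emph{Lower bound.} Since \(\Theta\le4\), we may assume that the error is \(O(\kappa\ell)\). With probability bounded below, the whole window lies in a regime that has a neighbour at distance \(\Delta\). Hence \(\Phibar(\delta/(2\|w\|))=O(\kappa\ell)\), and so
\[
\|w\|^2\le(1+o(1))\,\frac{\delta^2}{4z^2}.
\]
Fix \(\eta>0\). If \(k\le0\) and \(y_k>1-c_{ij}+\eta\), or if \(k\ge1\) and \(y_k<c_{ji}-\eta\), the mean lies at distance at least \(\eta\Delta\) from the correct region. The conditional error is then \(1-o(1)\). So the error is at least \((1-o(1))\bar s\) times the cost of \(y\) for the functions \(F_-(\cdot-\eta)\) and \(F_+(\cdot+\eta)\).

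Let \(J_\eta\) be the integral for these two functions. By Lemma~\ref{lem:root}(i) with \(q=J_\eta(\beta)/\|w\|^2\), the cost is at least \(J_\eta(\beta)^2/\|w\|^2-\beta^2L-2\). Since \(\bar s/(2\kappa\ell)=\delta^2/z^2\),
\[
\liminf\frac{P_{\mathrm{avg}}(L)}{2\kappa\ell}\ge4J_\eta(\beta)^2-\beta^2\lambda .
\]
Let \(\eta\to0\) and maximize over \(\beta\).

\emph{Upper bound.} For \(\eta\in(0,1/2)\), the functions
\[
F^\eta_-(y):=\frac{1-\eta}{\eta}\int_\eta^{2\eta}F_-(y+t)\,dt+\eta\Phi(y),\qquad
F^\eta_+(y):=\frac{1-\eta}{\eta}\int_\eta^{2\eta}F_+(y-t)\,dt+\eta\Phibar(y)
\]
satisfy the hypotheses of Lemma~\ref{lem:root}(ii). They dominate \((1-\eta)F_-(\cdot+\eta)\) and \((1-\eta)F_+(\cdot-\eta)\). Apply the lemma on \([0,1]\) with \(d=\delta^2/(4z^2)\), and take the increments of the profile as weights. For fixed \(\eta\) the window has length \(O(\ell)\le M\).

Windows without switches contribute at most \(2\Phibar(z)=o(\kappa)\), and those with several contribute \(o(\kappa)\). With one switch, the conditional error is \(o(1)\) if \(k\le0\) and \(y_k\le1-c_{ij}-\eta\), or if \(k\ge1\) and \(y_k\ge c_{ji}+\eta\). The total error is therefore at most \(\bar s\,\cC(y)/(1-\eta)+o(\kappa\ell)\). With \(J^\eta\) the integral for \(F^\eta_\pm\), this gives
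\[
\limsup\frac{P_{\mathrm{avg}}(L)}{2\kappa\ell}\le\frac1{1-\eta}\max_\beta\{4J^\eta(\beta)^2-\beta^2\lambda\}.
\]
Finally, \(\sup_\beta|J^\eta(\beta)-J(\beta)|\le\sum_\pm\int_0^1|F^\eta_\pm-F_\pm|^{1/2}\to0\) as \(\eta\to0\).

\emph{Infinite lag.} If all switches are between neighbours, then \(F_-=\mathbf 1\{y>1/2\}\) and \(F_+=\mathbf 1\{y<1/2\}\), so \(J(0)=0\). If a switch from \(j\) to \(i\) has positive rate and skips a regime, then \(1-c_{ij}<1/2<c_{ji}\). Both functions are positive on this interval, so \(J(0)>0\).

For the Bayes smoother, consider two paths on \([-N,N]\) that have at most one switch each and disagree at time \(0\). Either they differ at \(N\) or more sites, or their switches lie on opposite sides of \(0\) and they differ at all sites in between. The decoder that selects the most probable path with at most one switch errs with probability at most
\[
o(\kappa)+\sum_{\mathbf e,\mathbf e'}\sqrt{\PP(\mathbf e)\PP(\mathbf e')}\,e^{-\delta^2n(\mathbf e,\mathbf e')/8},
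\]
where the sum is over such pairs and \(n(\mathbf e,\mathbf e')\) counts the sites at which they differ. Pairs of the first kind contribute \(O(N^2e^{-\delta^2N/8})=o(\kappa)\). Pairs of the second kind contribute at most \(C\bar s\sum_{n\ge1}ne^{-\delta^2n/8}=O(\kappa)\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Canny}
J. Canny.
\newblock A computational approach to edge detection.
\newblock {\em IEEE Transactions on Pattern Analysis and Machine Intelligence}, 8(6):679--698, 1986.

\bibitem{Duf}
D. Dufresne.
\newblock The distribution of a perpetuity, with applications to risk theory and pension funding.
\newblock {\em Scandinavian Actuarial Journal}, 1990(1):39--79, 1990.

\bibitem{GBWGS}
J. Gambetta, W. A. Braff, A. Wallraff, S. M. Girvin and R. J. Schoelkopf.
\newblock Protocols for optimal readout of qubits using a continuous quantum nondemolition measurement.
\newblock {\em Physical Review A}, 76:012325, 2007.

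\bibitem{IH}
I. A. Ibragimov and R. Z. Has'minskii.
\newblock {\em Statistical Estimation: Asymptotic Theory}.
\newblock Springer, 1981.

\bibitem{KN}
I. Kaddouri and M. Ndaoud.
\newblock Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models.
\newblock arXiv:2610.09123, 2026.

\bibitem{KZ}
R. Khasminskii and O. Zeitouni.
\newblock Asymptotic filtering for finite state Markov chains.
\newblock {\em Stochastic Processes and their Applications}, 63(1):1--10, 1996.

\bibitem{MM}
L. Modica and S. Mortola.
\newblock Un esempio di \(\Gamma^-\)-convergenza.
\newblock {\em Bollettino dell'Unione Matematica Italiana B (5)}, 14(1):285--299, 1977.

\bibitem{PN}
A. Pambukyan and H. Nersisyan.
\newblock Sliding-window detection of hidden regimes under stochastic switching.
\newblock arXiv:2611.34905, 2026.

\bibitem{SAD}
L. Shue, B. D. O. Anderson and F. De Bruyne.
\newblock Asymptotic smoothing errors for hidden Markov models.
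\newblock {\em IEEE Transactions on Signal Processing}, 48(12):3289--3302, 2000.

\bibitem{Yao}
Y.-C. Yao.
\newblock Estimation of noisy telegraph processes: nonlinear filtering versus nonlinear smoothing.
\newblock {\em IEEE Transactions on Information Theory}, 31(3):444--446, 1985.

\end{thebibliography}
\end{document}
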